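# One Hierarchy for All Sample Sizes: A Priori Hierarchical k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical clustering of a data set induces a hierarchical clustering of each of its subsets: one erases the absent points and the clusters that become empty. We ask whether a hierarchy can be chosen in advance so that the one it induces on a random sample is nearly optimal for that sample.

For every finite metric space and every known distribution on it, we construct one such hierarchy in deterministic polynomial time. For every number $h$ of independent draws and every $k$, the largest diameter in the induced $k$-clustering is stochastically dominated by 48 times the optimal diameter of the sample. No point is discarded, and the construction depends on neither $h$ nor $k$. The proof is a bijection that turns subsets meeting many clusters into subsets containing equally many well-separated points.

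Earlier work on stochastic hierarchical $k$-center also fixes the centers in advance, and discards an $O(K^2\log n/h)$ fraction of the $n$ points to handle all $k\le K$. For that model we show that the worst-case fraction needed at any fixed approximation ratio of at least 48 is $(1\pm o(1))K/h$, as $K\to\infty$ with $K\le h$.

## 1. INTRODUCTION

A taxonomy is usually built once for a whole population and then consulted about parts of it, such as the species found in one survey. To divide such a part into $k$ groups, one descends the taxonomy until exactly $k$ branches are occupied. The resulting classifications are consistent with one another and need no new distance computations. The classical guarantees for hierarchical clustering [4, 7], however, concern only the whole population.

Lattanzi, Leonardi, Mirrokni and Razenshteyn [15] introduced the problem of preparing a hierarchical $k$-center solution for a random sample of $h$ points. They fix the centers of every level in advance. They observe that this forces outliers, because a sample from $k+1$ distant points often has optimal cost zero while any $k$ fixed centers leave a point uncovered. For the uniform distribution and given $h$ and $K$, they obtain ratio 48 in expectation for all $k\le K$ by discarding a fraction $2K(K-1)\ln n/h$ of the space.

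Their example relies on spending centers on clusters that the sample does not visit, which a reader of a taxonomy never does. This suggests the following question: *If only occupied clusters are counted, is there a single hierarchy, with no outliers, that is approximately optimal for random samples of every size and for every number of clusters?*

There are two difficulties. First, a hierarchy may be forced to separate close points near its root, and then it is very bad on some samples. Second, the expected optimum can be dominated by exponentially rare samples, and it can fall by an arbitrary factor from $k$ to $k+1$. Bounding the number of occupied clusters up to a constant factor, or with high probability, is therefore not enough.

**Our Contributions.** We answer the question affirmatively. Two lower bounds first show what form an answer can take.

1. A fixed hierarchy that does not depend on the distribution can lose a factor $\Omega(n)$, even on the line (Lemma 1).
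2. For a known distribution, every hierarchy may, with constant probability, lose a factor $\Omega(n^{1/3})$ at some level that depends on the sample (Lemma 2).

Our main result compares the two cost distributions at each level.

3. Given the distribution, one can compute a hierarchy such that, for all $h$, $k$ and $t\ge0$,
$$\Pr[\text{induced $k$-clustering has diameter}>48t]\le\Pr[\text{optimal $k$-clustering has diameter}>t]$$
(Theorem 6). In expectation this gives ratio 48 for the diameter and 96 for the $k$-center radius.

Here the tree is fixed, but the height at which it is cut depends on the sample. We then return to the model of [15], in which nothing depends on the sample.

4. With fixed centers and given $h$ and $K$, outliers of total mass $(K+O(\sqrt K\log^{3/2}2K))/h$ suffice for ratio 48 (Theorem 8). For $K\le h$, any fixed ratio requires mass $(K-O(\sqrt K))/h$ in the worst case (Lemma 9).

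The last result saves a factor of order $K\log n$ over [15] at the same ratio.

## 2. RELATED WORK

For a known input, Dasgupta and Long [7] give an 8-approximate hierarchy using the farthest-first traversal of Gonzalez [10]; see also [4]. Arutyunova and Röglin [1] show that a factor $3+2\sqrt2$ is unavoidable for the diameter. Their bound also applies here, by letting $h\to\infty$.

Restricting a master solution to the realized input is the theme of universal and a priori optimization. Examples include tours, Steiner trees and set covers, for worst-case subsets [13] and for random ones [9, 11, 17]. The clustering results of this kind that we know fix the centers. Ganesh, Maggs and Panigrahi [8] allow an additive regret term, Huang and Li [12] compare with the best fixed centers, and [15] discards outliers. We know of no earlier constant-factor guarantee for induced hierarchies.

Algorithm 1 uses the greedy rule of Charikar, Khuller, Mount and Narasimhan [5]: select the heaviest ball and remove the ball of three times its radius. Our contribution is the distributional inequality that this rule satisfies. It is similar in spirit to the fact that disjoint cliques minimize the number of independent sets of each size among regular graphs of given degree [6].

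Section 6 combines a standard leave-one-out argument, as in [3], with the nearest-neighbor outlier score of [16]. That score was recently analyzed for robust clustering in [14].

## 3. PRELIMINARIES

Let $(X,d)$ be a metric space with $n\ge2$ points, and let $\mu$ be a probability distribution on $X$. We write $B(u,r)$ for the closed ball.

A *sample from* $\mu$ is the set $Y$ of points obtained in $h$ independent draws. Outside Section 6, we also allow:

- a random $h$, independent of the draws;
- a uniformly random $h$-subset of $X$, when $\mu$ is uniform.

The first case includes activating each point $x$ independently with probability $p_x<1$. For this, take $\mu(x)$ proportional to $-\ln(1-p_x)$ and a suitable Poisson $h$.

The diameter of a partition $\Pi$ is the largest diameter of its parts, and $\mathrm{hit}(\Pi,Y)$ is the number of its parts that meet $Y$. A *hierarchy* $H$ is a sequence of partitions $H_1,\dots,H_n$ of $X$, where $H_k$ has $k$ parts and refines $H_{k-1}$.

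Restrict these partitions to $Y$, dropping empty parts and repeated partitions. Each step splits at most one part in two, so the result is a hierarchy $H|Y$ of $Y$. Let $\mathrm{cost}_k(Y)$ be the diameter of its partition into $k$ parts, or $0$ if $|Y|\le k$. For every partition $\Pi$ in $H$,

$$\mathrm{hit}(\Pi,Y)\le k\quad\Longrightarrow\quad \mathrm{cost}_k(Y)\le\mathrm{diam}(\Pi).\tag{1}$$

One can equip $H|Y$ with nested centers in $Y$: at each split, give any of its own points to the half that lacks a center. The radius of level $k$ is then at most $\mathrm{cost}_k(Y)$.

We use four benchmarks.

- $\mathrm{DIAM}_k(Y)$ is the least diameter of a partition of $Y$ into at most $k$ parts.
- $\mathrm{OPT}_k(Y)$ is the optimal $k$-center radius of $Y$.
- $\mathrm{sep}_k(Y)$ is the largest minimum distance among $k+1$ points of $Y$, or $0$ if $|Y|\le k$.
- $\alpha_r(Y)$ is the largest number of points of $Y$ with pairwise distances greater than $r$.

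For $r\ge0$, the definitions and the pigeonhole principle give

$$\mathrm{sep}_k(Y)>r\iff\alpha_r(Y)>k,\qquad \mathrm{sep}_k\le\mathrm{DIAM}_k\le2\,\mathrm{OPT}_k.\tag{2}$$

## 4. SAMPLES AND INDUCED HIERARCHIES

We first present the two lower bounds, and then prove the positive result at a single distance scale.

### 4.1 Lower bounds

In this subsection $t$ is a positive multiple of 4.

#### 4.1.1 The hierarchy must depend on the distribution

**Lemma 1.** *For every hierarchy of $\{1,\dots,t\}\subset\mathbb R$, at least $t/4$ triples $Y$ have $\mathrm{DIAM}_2(Y)=1$ and $\mathrm{cost}_2(Y)\ge t/4$.*

*Proof.* The partition $H_2$ separates some consecutive points $a,a+1$. One side of this pair contains at least $t/2-1$ points, so at least $t/4$ points $b$ are at distance at least $t/4$ from both. On $Y=\{a,a+1,b\}$, the induced 2-clustering puts $b$ with $a$ or with $a+1$. ∎

If $\mu$ is uniform on such a triple and $h=3$, both costs vanish unless the whole triple is drawn. The ratio of their expectations is thus at least $t/4$.

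#### 4.1.2 A sample may have a bad level

**Lemma 2.** *There are $16t^3$ points on the line with the following property. Let $Y$ contain each point independently with probability $1/t$. For every hierarchy, with probability at least $1/2$, some $k$ satisfies $\mathrm{cost}_k(Y)\ge(t/4)\,\mathrm{DIAM}_k(Y)>0$.*

*Proof.* For $1\le j\le16t^2$, let $s_j=(4t)^j$ and take the block $L_j=\{(2t+i)s_j:1\le i\le t\}$. Apply Lemma 1, rescaled, to $H|L_j$. The set $Y\cap L_j$ is one of the resulting triples with probability at least
$$(t/4)\,t^{-3}(1-1/t)^t\ge1/(16t^2).$$
By independence, this happens for some $j$ with probability at least $1-1/e$.

For such a $j$, let $k$ be 2 plus the number of sampled points in higher blocks, plus 1 if $Y$ meets a lower block. The lower blocks lie in $(0,s_j)$, so $0<\mathrm{DIAM}_k(Y)\le s_j$.

A partition of diameter less than $ts_j/4$ must isolate each higher point and separate $L_j$ from the lower blocks. If it has $k$ parts, at most two remain for the triple. By the choice of the triple, no such partition belongs to $H|Y$. ∎

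### 4.2 Upper bound

We want a partition of diameter $O(r)$ such that a sample is no more likely to meet many parts than to contain equally many points at mutual distances greater than $r$. Two close points on opposite sides of a boundary work against this. The idea is to give each part a heavy *core*, far from all later parts, into which one of the two points can be moved without losing probability.

**Algorithm 1.** Coarsening a partition $\Pi$ at scale $r$

1. Set $U\leftarrow X$ and $i\leftarrow1$.
2. While $U\ne\emptyset$:
   - Among the $v\in X$ whose ball $B(v,r)$ meets $U$, let $v_i$ maximize $\mu(B(v,r)\cap U)$.
   - Set $Q_i\leftarrow B(v_i,r)\cap U$.
   - Let $P_i$ be the union of the parts of $\Pi$ that meet $B(v_i,3r)\cap U$.
   - Set $U\leftarrow U\setminus P_i$ and $i\leftarrow i+1$.
3. Return $\Pi'=(P_1,P_2,\dots)$.

**Theorem 3.** *Algorithm 1 returns a coarsening $\Pi'$ of $\Pi$ with $\mathrm{diam}(\Pi')\le6r+2\,\mathrm{diam}(\Pi)$. For a sample $Y$ from $\mu$ of any size, and for every $k$,*
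$$\Pr[\mathrm{hit}(\Pi',Y)>k]\le\Pr[\alpha_r(Y)>k].$$

We begin with two properties of the cores. Write $P_{>i}=\bigcup_{j>i}P_j$.

**Lemma 4.** *For every $i$ we have $Q_i\subseteq P_i$, and every ball $B$ of radius $r$ satisfies:*

*(a) $\mu(B\cap P_{>i})\le\mu(Q_i)$;*

*(b) $B$ does not meet both $Q_i$ and $P_{>i}$.*

*Proof.* The set $U$ is always a union of parts of $\Pi$. Hence, in round $i$,
$$Q_i\subseteq B(v_i,3r)\cap U\subseteq P_i\subseteq U.$$
Since $P_{>i}\subseteq U$, the choice of $v_i$ gives (a). A ball of radius $r$ that meets $Q_i$ lies in $B(v_i,3r)$, which is disjoint from $P_{>i}$. This gives (b). ∎

The next lemma is the heart of the paper. It is stated for a whole class of graphs because the induction changes the graph.

**Lemma 5.** *Let a finite set $V$ be divided into possibly empty parts $V_1,\dots,V_m$, with subsets $Q_i\subseteq V_i$. Let $\mathcal B$ be a family of subsets of $V$ such that, for all $B\in\mathcal B$ and all $i$:*

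*(a) $|B\cap V_{>i}|\le|Q_i|$;*

*(b) $B$ does not meet both $Q_i$ and $V_{>i}$.*

*Let $G$ be any graph on $V$ in which each closed neighborhood is contained in a member of $\mathcal B$. Then there is a size-preserving bijection $\Phi:2^V\to2^V$ such that, whenever $Y$ meets $\ell$ parts, $\Phi(Y)$ contains an independent set of $G$ of size $\ell$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Put $W=V_{>1}$. The parts $V_2,\dots,V_m$ and the family $\{B\cap W:B\in\mathcal B\}$ satisfy (a) and (b). Let $\Phi_0$ be the bijection of $2^W$ obtained by induction for $G[W]$.

Let $R$ be the set of vertices of $V_1$ that have a neighbor in $W$, and order $R$ arbitrarily. Applying (b) to closed neighborhoods shows that

$$Q_1\cap R=\emptyset,\quad\text{and no edge joins $Q_1$ to $R\cup W$.}\tag{3}$$

For $x\in R$, let $A_x$ be the set of its neighbors in $W$. By (a), $|A_x|\le|Q_1|$. Choose a permutation $\sigma_x$ of $V$ that exchanges $A_x$ with a subset of $Q_1$ and fixes all other vertices. In particular, it fixes $R$ pointwise.

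Form a graph $G_x$ from $G[W]$ by deleting all edges between $A_x$ and $W\setminus A_x$ and making $A_x$ a clique. A closed neighborhood in $G_x$ is either $A_x$ or a subset of a closed neighborhood in $G$. In both cases it lies in some $B\cap W$. Induction therefore supplies a bijection $\Phi_x$ of $2^W$ for $G_x$.

Now define
$$\Phi(Y)=\begin{cases}(Y\cap V_1)\cup\Phi_0(Y\cap W)&\text{if }Y\cap R=\emptyset,\\[2pt] \sigma_x\big((Y\cap V_1)\cup\Phi_x(Y\cap W)\big)&\text{if }x=\min(Y\cap R).\end{cases}$$
This map preserves $|Y|$ and $Y\cap R$. On the class of sets with a given intersection with $R$, it is a composition of bijections of that class. Hence $\Phi$ is a bijection.

It remains to find the independent set. Suppose that $Y\cap W$ meets $\ell'$ parts.

If $Y\cap R=\emptyset$, take an independent set of size $\ell'$ in $\Phi_0(Y\cap W)$. If $Y$ also meets $V_1$, add any vertex of $Y\cap V_1$. That vertex has no neighbor in $W$.

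If $x=\min(Y\cap R)$, then $Y$ meets $\ell'+1$ parts. Take a set $I\subseteq\Phi_x(Y\cap W)$ of size $\ell'$ that is independent in $G_x$. It contains at most one vertex of the clique $A_x$. Thus $\sigma_x(I)$ consists of $I\setminus A_x$ and at most one vertex $q\in Q_1$. The set $I\setminus A_x$ is independent in $G$ and contains no neighbor of $x$. By (3), the vertex $q$ differs from $x$ and is adjacent neither to $x$ nor to $I\setminus A_x$. So $\sigma_x(I)\cup\{x\}$ is an independent subset of $\Phi(Y)$ of size $\ell'+1$. ∎

We can now prove the theorem.

*Proof (of Theorem 3).* Each point of $P_i$ is within $3r+\mathrm{diam}(\Pi)$ of $v_i$, which gives the diameter bound. For the inequality we may condition on $h$.

Suppose first that $\mu(x)=w(x)/N$ with integers $w(x)$. Let $V$ contain $w(x)$ copies of each $x$. Join two vertices when their underlying points are at distance at most $r$, including copies of the same point. Lift the parts, the cores and the balls of radius $r$ to $V$. By Lemma 4, the hypotheses of Lemma 5 hold.

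The sample $Y$ is the projection of the set $\tilde Y$ obtained by $h$ uniform draws from $V$. The probability that $\tilde Y$ equals a given set depends only on the size of that set, so $\Phi(\tilde Y)$ has the same distribution as $\tilde Y$. Whenever $\tilde Y$ meets more than $k$ parts, the projection of $\Phi(\tilde Y)$ has $\alpha_r>k$. This proves the inequality. The same argument with $V=X$ handles uniformly random $h$-subsets.

For arbitrary $\mu$, keep the parts and cores fixed. The argument above used only the conclusions of Lemma 4. The probability vectors satisfying Lemma 4(a) form a rational polytope, in which rational points are dense. Both sides of the inequality are continuous in $\mu$, so it holds throughout the polytope. ∎

## 5. A PRIORI HIERARCHIES WITHOUT OUTLIERS

We now apply Algorithm 1 at geometrically increasing scales.

**Theorem 6.** *Given $(X,d)$ and $\mu$, one can compute in deterministic polynomial time a hierarchy of $X$ such that, for a sample $Y$ from $\mu$ of any size, every $k\ge1$ and every $t\ge0$,*
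$$\Pr[\mathrm{cost}_k(Y)>48t]\le\Pr[\mathrm{sep}_k(Y)>t]\le\Pr[\mathrm{DIAM}_k(Y)>t].$$

*Proof.* Rescale so that the least positive distance is 1. Let $\Pi_0$ consist of singletons. For $j\ge1$, obtain $\Pi_j$ from $\Pi_{j-1}$ by Algorithm 1 at scale $r_j=4^{j-1}$. By induction,
$$\mathrm{diam}(\Pi_j)\le6r_j+2\cdot12(r_j/4)=12r_j.$$
Once $r_j\ge\mathrm{diam}(X)$ we have $\Pi_j=\{X\}$, so logarithmically many scales in the aspect ratio suffice. Complete this chain to a hierarchy by performing the merges between consecutive partitions one at a time, in any order.

If $t<1$, the event $\mathrm{sep}_k(Y)>t$ is the event $|Y|>k$. Outside it the cost is zero, so the first inequality holds.

If $t\ge1$, choose $j$ with $t\le r_j<4t$. Then $\mathrm{diam}(\Pi_j)\le48t$. By (1), Theorem 3 and (2),
$$\Pr[\mathrm{cost}_k(Y)>48t]\le\Pr[\mathrm{hit}(\Pi_j,Y)>k]\le\Pr[\mathrm{sep}_k(Y)>r_j]\le\Pr[\mathrm{sep}_k(Y)>t].$$
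The second inequality follows from (2). ∎

Besides expectations, the theorem controls the ratio on the realized sample at each fixed level. Its proof also tolerates adversarial insertions, at the price of one extra cluster each.

**Corollary 7.** *The hierarchy of Theorem 6 satisfies the following for every sample size and every $k$.*

*(i) $\mathbb E\,\mathrm{cost}_k(Y)\le48\,\mathbb E\,\mathrm{DIAM}_k(Y)\le96\,\mathbb E\,\mathrm{OPT}_k(Y)$.*

*(ii) For $s\ge1$, $\Pr[\mathrm{cost}_k(Y)>48^s\,\mathrm{DIAM}_k(Y)]\le1/s$.*

*(iii) If an adversary sees $Y$ and adds a set $Z\subseteq X$ of at most $z$ points, then*
$$\Pr[\mathrm{cost}_{k+z}(Y\cup Z)>48t]\le\Pr[\mathrm{DIAM}_k(Y)>t]\quad\text{for all }t\ge0.$$

*Proof.* For (i), integrate over $t$ and use (2).

For (ii), both $\mathrm{cost}_k$ and $\mathrm{sep}_k$ are positive exactly when $|Y|>k$. We may assume this event has positive probability. The domination persists after conditioning on it, so the conditional mean of $\ln(\mathrm{cost}_k/\mathrm{sep}_k)$ is at most $\ln48$. This variable is nonnegative by (2), and Markov's inequality applies.

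For (iii), repeat the proof of Theorem 6 using $|Y\cup Z|\le|Y|+z$ and $\mathrm{hit}(\Pi_j,Y\cup Z)\le\mathrm{hit}(\Pi_j,Y)+z$. ∎

## 6. STOCHASTIC HIERARCHIES WITH FIXED CENTERS

We turn to the model of [15]. Here $h,K\ge1$ are given, and $Y$ consists of $h$ independent draws. Before seeing $Y$, we choose an outlier set $S$, an ordering of $X\setminus S$, and an earlier parent for each point except the first.

At level $k$, the first $k$ points are the centers, and each other point is assigned to its first ancestor among them. The cost on $Y$ is the largest assignment distance in $Y\setminus S$. Our upper bound holds even for the largest such distance in all of $X\setminus S$, which we call the *radius* of the level.

**Theorem 8.** *Given $(X,d)$, $\mu$, $h$ and $K$, a randomized algorithm finds, in expected time polynomial in the input size, $h$ and $K$, a set $S$ with*
$$\mu(S)\le\frac{K+O(\sqrt K\log^{3/2}2K)}{h}$$
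*and a solution on $X\setminus S$. With probability at least $0.99$, every level $k\le K$ of this solution has radius at most $48\,\mathbb E\,\mathrm{OPT}_k(Y)$.*

We first show that the leading term is optimal, even for a single level.

**Lemma 9.** *For $K\le h$ and $0<\varepsilon<1/2$, there is an instance with $\mathbb E\,\mathrm{OPT}_K(Y)>0$ in which any $K$ fixed centers, with outliers of mass at most $(1-2\varepsilon)K/h$, have expected cost at least $(e^{\varepsilon^2K/2}-1)\,\mathbb E\,\mathrm{OPT}_K(Y)$, provided $h>K$. For $h=K$ the optimum is zero and their expected cost is positive.*

*Proof.* Let all distances be 1. Divide mass $(1-\varepsilon)K/h$ equally among $\lceil2K/\varepsilon\rceil$ light points, and put the rest on one further point.

The light centers have total mass at most $\varepsilon K/(2h)$. Hence mass at least $\varepsilon K/(2h)$ is neither a center nor an outlier, and the expected cost is at least
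$$1-e^{-\varepsilon K/2}\ge1-e^{-\varepsilon^2K/2}.$$
The optimum is 1 if $|Y|>K$ and 0 otherwise. The first case has positive probability exactly when $h>K$, and it requires at least $K$ light draws. By the Chernoff bound, its probability is at most $e^{-\varepsilon^2K/2}$. ∎

Taking $\varepsilon$ to be a large constant times $K^{-1/2}$ shows that any fixed ratio requires mass $(K-O(\sqrt K))/h$.

For the upper bound, we first delete points so that slightly more than $k$ centers suffice at each level $k$. We then remove the excess by deleting a few light balls. Set
$$\Delta=\big\lceil40\sqrt{K\ln2K}\big\rceil,\qquad m=K+\Delta,\qquad\theta=\ln(12(K+1))/h.$$
We may assume $\theta<1$, since otherwise $S=X$ meets the bound.

Fix an order on $X$. The farthest-first traversal of $T\subseteq X$ starts at the least point of $T$. It repeatedly selects the point of $T$ farthest from those already selected, breaking ties by the order. Let $F(T)$ consist of its first $\min(m+1,|T|)$ points, and define
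$$S_0(T)=\{x\in X\setminus T: x\in F(T\cup\{x\})\},\qquad \rho(u)=\min\{r\ge0:\mu(B(u,r))>\theta\}.$$

**Algorithm 2.** Choosing the outliers

1. Draw a sample $T$ of $h$ points. Repeat until $\mu(S_0(T))\le(m+2)/h$.
2. Set $S\leftarrow S_0(T)$.
3. For $j=1,\dots,\Delta$, as long as $S\ne X$:
   - Let $u_j\in X\setminus S$ maximize $\rho$.
   - Add $\{x:d(x,u_j)<\rho(u_j)\}$ to $S$.

Each set added in Step 3 has mass at most $\theta$. Thus $\mu(S)\le(m+2)/h+\Delta\theta$, as the theorem requires. The next two lemmas analyze Step 1.

**Lemma 10.** *For a sample $T$ of $h$ draws, $\mathbb E\,\mu(S_0(T))\le(m+1)/(h+1)$. For every $T\neq\emptyset$ and $1\le\ell\le m$, at most $\ell$ balls of radius $\mathrm{sep}_\ell(T)$ cover $X\setminus S_0(T)$.*

*Proof.* Make $h+1$ draws. If one draw belongs to $S_0$ of the others, then it occurs only once and belongs to $F$ of the whole set. At most $m+1$ draws do so. Symmetry gives the first claim.

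For the second, let $f_1,f_2,\dots$ be the traversal of $T$, and let $x\notin S_0(T)$. If $|T|\le\ell$, then $x\in T$, so the balls centered at the points of $T$ suffice. Otherwise, adding $x$ does not change the first $\ell+1$ choices. Therefore
$$d(x,\{f_1,\dots,f_\ell\})\le d(f_{\ell+1},\{f_1,\dots,f_\ell\})\le\mathrm{sep}_\ell(T).$$
The last step holds because the middle quantity is the minimum distance among $f_1,\dots,f_{\ell+1}$. ∎

By Markov's inequality, each trial in Step 1 is accepted with probability at least $1/(m+2)$. This bounds the expected running time.

For the analysis only, put $t_k=\frac65\,\mathbb E\,\mathrm{sep}_k(Y)$. By Markov's inequality and (2),

$$\Pr[\alpha_{t_k}(Y)\le k]\ge1/6.\tag{4}$$

**Lemma 11.** *With probability at least $0.99$, the accepted sample satisfies $\mathrm{sep}_{k+\Delta}(T)\le t_k$ for all $k\le K$.*

*Proof.* We use the following inequalities of Boucheron, Lugosi and Massart [2]. Let $A$ be the length of the longest subsequence of independent draws that has a given hereditary property, and let $M=\mathbb EA$. Then, for $s>0$,
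$$\Pr[A\ge M+s]\le e^{-s^2/(2M+2s/3)},\qquad\Pr[A\le M-s]\le e^{-s^2/(2M)}.$$
They apply to $A=\alpha_{t_k}(Y)$.

If $M>k$, the lower tail and (4) give $(M-k)^2\le4M$. Hence in all cases $M\le k+5\sqrt K\le6K$. Take $s=\Delta/2$, which is at least $5\sqrt K$. Using $K\ge\ln2K$,
$$\Pr[A>k+\Delta]\le\exp\!\big(-\min\{s^2/(24K),\,3s/4\}\big)\le(2K)^{-15}.$$
By (2), this bounds the probability that $\mathrm{sep}_{k+\Delta}(Y)>t_k$. Summing over $k$ and conditioning on acceptance, the failure probability is at most
$$(m+2)K(2K)^{-15}\le44K^2(2K)^{-15}<0.01.\qquad∎$$

We next show that Step 3 removes the excess of $\Delta$ at all levels at once.

**Lemma 12.** *On the event of Lemma 11, $\mathrm{sep}_k(X\setminus S)\le5t_k$ for all $k\le K$.*

*Proof.* Suppose that $w_0,\dots,w_k\in X\setminus S$ have pairwise distances greater than $5t_k$. Points in different balls $B(w_i,2t_k)$ are then more than $t_k$ apart. If all these balls had mass greater than $\theta$, a sample would meet all of them with probability at least $1-(k+1)e^{-\theta h}\ge11/12$. This contradicts (4), so $\rho(w_i)>2t_k$ for some $i$.

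This $w_i$ was available in every round of Step 3. Hence all $\Delta$ rounds took place, and $\rho(u_j)>2t_k$ for every $j$. Each $u_j$ is thus more than $2t_k$ from every point that survives round $j$.

It follows that $u_1,\dots,u_\Delta,w_0,\dots,w_k$ are $k+\Delta+1$ points of $X\setminus S_0(T)$ with pairwise distances greater than $2t_k$. But by Lemmas 10 and 11, this set is covered by $k+\Delta$ balls of radius $t_k$, a contradiction. ∎

*Proof (of Theorem 8).* We finish with the doubling construction of [4, 7] on $X'=X\setminus S$, recalled here for its constant. For decreasing integers $j$, extend $M_{j+1}$ to a maximal set $M_j\subseteq X'$ with pairwise distances greater than $2^j$. Order the points by first appearance. Give each point of $M_{j-1}\setminus M_j$ a parent in $M_j$ within distance $2^j$.

If $|X'|\le k$, the radius of level $k$ is zero. Otherwise choose $j$ with $\mathrm{sep}_k(X')\le2^j<2\,\mathrm{sep}_k(X')$. Then $|M_j|\le k$, so all points of $M_j$ are centers at level $k$. By Lemma 12 and (2), the radius is at most
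$$2^j+2^{j-1}+\dots\le4\,\mathrm{sep}_k(X')\le20t_k=24\,\mathbb E\,\mathrm{sep}_k(Y)\le48\,\mathbb E\,\mathrm{OPT}_k(Y).\qquad∎$$
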